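# Asymptotically Optimal Network Design with Many Malicious Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer links $n$ nodes and protects $k$ of them against a contagious attack. The adversary infects $a$ nodes and is helped by $b$ byzantine nodes, whose protection is fake. Janus, Skomra, and Dziubiński solved the case $a=b=1$ and suspected that their solution, the generalized star, extends to the general case. We determine the least worst-case loss for all fixed $a$ and $b$, up to a factor $1+o(1)$, when $k\to\infty$ and $k=o(n)$. In this regime the generalized star is asymptotically optimal if and only if $a\ge b$. A single network with a complete bipartite core is asymptotically optimal for all $a$ and $b$, so the designer need not know the number of byzantine nodes to choose the topology. The lower bound rests on an exact theorem about weighted 2-connected graphs: a fractional form of a partition conjecture of Diwan and Joshi.

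## 1. Introduction

Links create value, but they also carry attacks. A recurring conclusion of the theory of network defense is that one should protect a small, tightly linked center and attach all other nodes to it [GV14, CDG17]. Janus, Skomra, and Dziubiński [JSD18] asked what becomes of this advice when some nodes secretly work for the adversary. We study their question for any number of such nodes.

**The motivation.** With one byzantine node, a link between two protected nodes is harmless, because at least one of its ends stops the infection. The protected nodes may therefore be assumed to form a clique, and this is the first step of the analysis in [JSD18]. With two byzantine nodes the step fails. A dense core lets the infection pass between them, while a sparse core is easy to disconnect. The conflict between connectivity and contagion thus reappears inside the protected part of the network.

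**Contribution.** Two problems on centralized defense are left open in [JSD18]: to find the optimal networks when there are several byzantine nodes or attacks, and to find them when the number of byzantine nodes is unknown. We solve both asymptotically. Put
$$
\gamma=\begin{cases} b & \text{if } a\ge b,\\ b-1 & \text{if } a<b.\end{cases}
$$
We show that in every network with $k\le n/2$ protected nodes, at least $\min\{\gamma n/k,\,n/2\}$ nodes end up outside the largest surviving component in the worst case. For fixed $a,b$ and $1\ll k\ll n$, one network, which does not depend on $a$ or $b$, attains this bound asymptotically. A finer version determines the protection needed for a natural sequence of damage levels up to $b+1$ nodes.

When $a<b$, the generalized star loses $b/(b-1)$ times as many nodes as necessary in this regime, which is twice as many for $b=2$. For a range of costs, we also show that the protection in our network is an equilibrium when the nodes decide individually.

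The main difficulty is the lower bound, which must cover every possible core. We prove that in a weighted 2-connected graph there is, for each size, a set of at least average weight that becomes connected after adding a single node. No slack is affordable here, since the whole gain from network design is the difference between $b$ and $b-1$.

**Related work.** Protection against contagion on a fixed network was studied in [ACY06], and malicious players were added to that model in [MSW06]. Network design and defense without malicious nodes are treated in [GV14, CDG17]. The closest work is [JSD18]. It characterizes the optimal networks for $a=b=1$. It also shows that, for a fixed cost and well-behaved value functions, the ratio of centralized to decentralized payoffs tends to one. That ratio does not distinguish between networks that save almost all nodes, so we estimate the loss itself.

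Nearly connected sets come from Diwan and Joshi [DJ22]. They conjectured that a 2-connected graph can be partitioned into such sets of any prescribed sizes, and proved this when all sizes are four. We prove the fractional statement for every common size and make no claim about partitions. Our result also implies a conjecture of Javaheri [Jav] on bridgeless metric graphs. Its proof extends the partial-sum argument of the cycle lemma [DM47]. The idea that weight should pay twice for the connections it uses comes from primal-dual algorithms for tree problems [GW95, Gar05].

Section 2 recalls the model and Section 3 contains the analysis. Section 4 treats an unknown number of byzantine nodes, and Section 5 concludes. The theorem on 2-connected graphs is proved in Appendix A.

## 2. The model

We use the model of [JSD18], writing $a$ and $b$ for their $n_A$ and $n_B$, where $1\le a,b\le n$. The designer chooses a network $G$ on a set $V$ of $n$ nodes and a set $\Delta\subseteq V$ of protected nodes, paying $c>0$ for each. A set $B$ of $b$ nodes is byzantine. The adversary knows $B$ and attacks a set $I$ of $a$ nodes. Every component of the *attack graph* $G-(\Delta\setminus B)$ that meets $I$ is eliminated. What remains is the *residual network* $R(B,I)$.

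The value $\Phi$ of a network is the sum of $f(|C|)$ over its components $C$. The function $f$ is increasing and strictly convex, with $f(0)=0$ and
$$
f(3x)\ge 2f(2x)\qquad\text{for } x\ge1. \tag{1}
$$
The main example is Metcalfe's law, $f(x)=x^2$.

The adversary minimizes the value of the residual network. The designer is pessimistic about $B$, so his payoff is $f(n)-\Lambda(G,\Delta)-c|\Delta|$, where
$$
\Lambda(G,\Delta)=f(n)-\min_{B,I}\Phi(R(B,I)).
$$
We call $\Lambda$ the *loss* and $\Lambda+c|\Delta|$ the *total loss*. The *damage* $D(G,\Delta)$ is the maximum, over $B$ and $I$, of $n$ minus the size of the largest component of $R(B,I)$.

### 2.1. Remarks on the model

Enlarging $B$ or $I$ can only eliminate more nodes. Hence we may allow $|B|\le b$ and $|I|\le a$ in the definitions of $\Lambda$ and $D$. A second growth condition on $f$ is imposed in [JSD18], but we do not need it.

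## 3. The analysis

We first bound the damage, which does not depend on $f$ or $c$. We then pass to payoffs and to individual incentives.

### 3.1. Centralized defense

In a *generalized $k$-star* [JSD18], the $k$ protected nodes form a clique, and the other nodes are leaves spread evenly among them. We use a different core.

**Definition 1** (Bipartite star). Let $1\le h<k\le n$. A *bipartite $(k,h)$-star* has a protected core consisting of $h$ *relays* and $k-h$ *gateways*. Every relay is linked to every gateway, and the core has no other links. The remaining nodes are unprotected leaves, spread as evenly as possible among the gateways. A gateway together with its leaves is a *cluster*.

For real $s\ge1$ define
$$
\delta(s)=a+\max\{(b-1)s,\ \min(a,b)\,(s-1)\}.
$$
This function is strictly increasing, and $\gamma s\le\delta(s)\le\gamma s+a$. Our main result says that it governs the trade-off between protection and damage.

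**Theorem 2.**

1. *Every network with $k\le n/2$ protected nodes satisfies*
$$D(G,\Delta)\ge\min\{\delta(n/k),\ n/2\}.$$
*If the protected nodes form a clique, then also $D(G,\Delta)\ge\min\{bn/k,\ n/2\}$. For $k=0$, both bounds read $n/2$.*
2. *If $h>b$ and $k-h>b$, then a bipartite $(k,h)$-star whose clusters have at most $s$ nodes has damage at most $\delta(s)$.*

The reason for the gain is simple. In a clique, one attack reaches all $b$ byzantine nodes, and each takes a cluster with it. In a bipartite star, the infection can pass between gateways only through a relay. An adversary with fewer than $b$ attacks must therefore spend a byzantine node on a position with no leaves, or leave one unused. Part 1 says that no core, however elaborate, can force him to waste more.

**Corollary 3.** *Let $s\ge2$ be an integer and $n\ge2\delta(s)+2$. The least number of protected nodes that guarantees damage at most $\delta(s)$ lies between $\lceil n/s\rceil$ and $\lceil n/s\rceil+b+1$.*

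*Proof.* If $k<n/s$, then part 1 gives $D>\delta(s)$. For the upper bound, take $b+1$ relays and $\lceil (n-b-1)/s\rceil$ gateways. The assumption on $n$ implies $n>bs+b+1$, so there are more than $b$ gateways and part 2 applies. ∎

**Example 4.** Let $n=51$, $a=1$, and $b=2$. Three relays and twelve clusters of size four limit the damage to five nodes, with 15 nodes protected. A generalized star needs 25 protected nodes for the same guarantee, and no network achieves it with fewer than 13.

The proof of Theorem 2 uses the following result. A set $A$ of nodes is *nearly connected* if $A\cup\{z\}$ induces a connected graph for some node $z$.

**Theorem 5.** *Let $L$ be a 2-connected graph with real node weights $w$, and let $1\le m\le|L|$. There is a nearly connected set $A$ with $|A|=m$ and*
$$
w(A)\ge\frac{m}{|L|}\,w(L).
$$

By the minimax theorem, this is equivalent to the existence of a random nearly connected $m$-set that contains each node with probability exactly $m/|L|$. The proof is in Appendix A.

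*Proof of Theorem 2.* **Part 1.** Suppose that $D=D(G,\Delta)<n/2$. After any admissible attack there is then a unique component with more than $n/2$ nodes, which we call the *giant*. In particular, $G$ itself has such a component $C$. It contains a protected node, since otherwise one attack would eliminate it.

Define a connected graph $K$ on $\Delta\cap C$ by joining two nodes if $G$ has a path between them with no protected inner node. Define $\rho\colon C\to K$ as follows. Each protected node is mapped to itself, and each component of $G[C]-\Delta$ is mapped to one of its protected neighbors. Adjacent nodes have equal or adjacent images. Give $v\in K$ the weight $|\rho^{-1}(v)|$.

If a set $S\subseteq K$ is byzantine and infected, then all of $\rho^{-1}(S)$ is eliminated, and $\rho$ maps the giant into one component of $K-S$. Thus, for every $v$, the graph $K-v$ has a component $K_v$ of weight greater than $n/2$.

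There is a block $L$ of $K$ such that $L-v\subseteq K_v$ for all $v\in L$. To find it, orient each edge $vL'$ of the block–cut tree towards the block $L'$ if $L'-v\subseteq K_v$, and towards $v$ otherwise. Every cut node has an outgoing edge, so a sink is a block with the required property. This block is not a single edge $uv$, because $K_u$ and $K_v$ would then be disjoint. Hence $L$ is 2-connected.

The sets $T_v=K\setminus K_v$, for $v\in L$, partition $K$, and each has weight less than $n/2$. Put
$$
w(v)=|\rho^{-1}(T_v)|+\frac{n-|C|}{|L|}.
$$
Then $w(v)\ge1$ and $w(L)=n$.

Suppose that a byzantine set $S\subseteq L$ is infected using $j\le a$ attacks. Each component of $K-S$ either lies in some $T_v$ with $v\in S$ or avoids all these sets. The image of the giant must avoid them, so at least $w(S)$ nodes lie outside the giant. The giant always contains an unprotected node, as $k\le n/2$. Each remaining attack can therefore shrink it by at least one node, and
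$$
D\ge w(S)+a-j. \tag{2}
$$
If $S$ is connected in $K$, then one attack suffices. In particular $|L|>b$, since otherwise we could take $S=L$.

Let $t=\min(a,b)$. Applying (2) to the $t$ heaviest nodes of $L$, with $j=t$, gives $D\ge a+t(n/k-1)$. This is the required bound when $b=1$.

If $b\ge2$, Theorem 5 gives a nearly connected set of $b-1$ nodes of $L$ with weight at least $(b-1)n/k$. It extends to a connected set $S$ of exactly $b$ nodes, and the added node has weight at least one. Now (2) with $j=1$ gives $D\ge a+(b-1)n/k$. Hence $D\ge\delta(n/k)$.

If $\Delta$ is a clique, then the $b$ heaviest nodes of $L$ form a connected set, and (2) gives $D\ge bn/k$.

**Part 2.** At least one relay and one gateway survive, so all surviving core nodes lie in one component. Suppose that $r$ relays and $t$ gateways are infected, and that $\ell$ leaves of surviving gateways are attacked. At most $r+ts+\ell$ nodes lie outside that component.

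If $r\ge1$, then $t\le b-r$ and $\ell\le a-1$, so this number is at most $a+(b-1)s$. If $r=0$, then each infected gateway requires an attack on its own cluster. Hence $t\le\min(a,b)$ and $\ell\le a-t$, and the number is at most $a+\min(a,b)(s-1)$. ∎

We now translate damage into payoffs.

**Theorem 6.** *Fix $a$, $b$, and $f$, and let $k\to\infty$ with $k=o(n)$. The least loss of a network with $k$ protected nodes is*
$$
(1+o(1))\bigl(f(n)-f(n-\gamma n/k)\bigr).
$$
*The bipartite $(k,\lfloor\sqrt k\rfloor)$-star has a loss of this form. Among networks whose protected nodes form a clique, the same formula holds with $b$ in place of $\gamma$, and the generalized $k$-star attains it.*

*Proof.* Put $x=\gamma n/k$ and $\varphi(y)=f(n)-f(n-y)$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$. By Theorem 2, the bipartite star has damage at most $(1+o(1))x$. Its loss is therefore at most $(1+o(1))\varphi(x)$.

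Conversely, suppose that a network has damage at least $y$, where $y\le n/2$. Then in some residual network all components have at most $n-y$ nodes. By convexity its value is at most $f(n-y)+f(y)$, so
$$
\Lambda\ge\varphi(y)-f(y). \tag{3}
$$
By Theorem 2, this applies with $y=x$ to every network when $n$ is large. Concavity gives $\varphi(x)\ge xf(n)/n$. By (1), the increasing function $f(y)/y$ grows by a factor of at least $4/3$ when $y\ge2$ is multiplied by $3/2$. Since $n/x\to\infty$, we get $f(x)/x=o(f(n)/n)$. Thus $f(x)=o(\varphi(x))$, which proves the lower bound.

For cliques, use $x=bn/k$ and note that the generalized star has damage at most $b\lceil n/k\rceil+a$. ∎

**Corollary 7.** *Fix $a$, $b$, and $f(x)=x^p$ with $p\ge2$. Suppose that $c/n^{p-2}\to\infty$ and $c/n^p\to0$. The least total loss over all protected networks is*
$$
(2+o(1))\sqrt{p\gamma c\,n^p},
$$
*and bipartite stars attain it asymptotically. If the protected nodes form a clique, the total loss is at least $(2-o(1))\sqrt{pbc\,n^p}$.*

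*Proof.* Let $k^*=\sqrt{p\gamma n^p/c}$, so that $k^*\to\infty$ and $k^*=o(n)$. In the range of Theorem 6, the least total loss with $k$ protected nodes is
$$(1+o(1))\,(p\gamma n^p/k+ck).$$
This is asymptotically minimized at $k=\lceil k^*\rceil$, where it has the stated value.

It remains to check that an optimal network has $k$ in that range. Its total loss is $O(ck^*)=o(n^p)$, so $k=O(k^*)=o(n)$. If $k$ were bounded along a subsequence, Theorem 2 and (3) would give a loss of order $n^p$. Hence $k\to\infty$. The argument for cliques is identical. ∎

Under Metcalfe's law, the optimal total loss is thus $(1+o(1))\,n\sqrt{8\gamma c}$ whenever $1\ll c\ll n^2$.

### 3.2. Decentralized defense

Now the designer chooses only $G$, and the nodes decide simultaneously whether to protect. A genuine (non-byzantine) node earns $f(x)/x$ if she survives in a component of size $x$, and $0$ if she is eliminated. She pays $c$ if she protects, and she evaluates each choice under the worst set $B$ not containing her. Byzantine nodes share the adversary's objective.

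**Proposition 8.** *Let $G$ be a bipartite $(k,h)$-star with $h>b$, $k-h>b$, $n\ge2k$, and clusters of size at most $s$. Let $y=n-\delta(s)\ge1$ and $f(1)\le c\le f(y)/y$. Then the subgame following $G$ has an equilibrium in which exactly the core nodes protect.*

*Proof.* Fix any optimal strategy of the adversary. The choice of a byzantine node does not affect the attack graph, so she is indifferent. By the proof of Theorem 2, a genuine core node always survives in a component of size at least $y$. All genuine nodes therefore have nonnegative payoffs.

Suppose that a genuine node $j$ deviates. Choose $B$ as follows.

- If $j$ is a gateway, take $b$ leaves.
- If $j$ is a relay, take one gateway and $b-1$ leaves.
- If $j$ is a leaf, take her gateway and $b-1$ other leaves.

In each case, exactly one component of the attack graph contains a gateway, and the others are single leaves. An attack that misses this component leaves a connected network, say of size $x$. Redirecting one attack to this component lowers the value to at most $f(x-1)+f(1)<f(x)$, since every cluster has at least two nodes. So the adversary eliminates it. Then $j$ gets $0$ if she is a core node and $f(1)-c\le0$ if she is a leaf. ∎

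Under Metcalfe's law, the proposition applies to the networks of Corollary 7 when $c\to\infty$ and $c\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$. The range cannot be extended much, since no genuine node protects when $c>n$. The result concerns one equilibrium, and others may be worse.

## 4. Extensions of the model

Suppose that the designer does not know $a$ and $b$. Given $k$, this costs him nothing asymptotically, because the network in Theorem 6 does not depend on $a$, $b$, or $f$. There is also a finite version: one bipartite star satisfies part 2 of Theorem 2 for every $a$ and every $b<\min(h,k-h)$.

His beliefs matter only for the amount of protection. Let $(a,b)$ have a fixed distribution with finite support, and let the designer minimize the expected total loss. Take expectations in Theorem 6 and repeat the proof of Corollary 7. Under the assumptions of that corollary on $f$ and $c$, the optimum is
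$$
(2+o(1))\sqrt{p\,\mathbf E[\gamma]\,c\,n^p},\qquad \mathbf E[\gamma]=\mathbf E[b]-\Pr(a<b).
$$
It is attained asymptotically by a bipartite star with $k\sim\sqrt{p\,\mathbf E[\gamma]\,n^p/c}$.

## 5. Conclusions

When the protected core is large but contains a vanishing share of the nodes, the value of network design has a simple description. Compared with the generalized star, the designer can neutralize one byzantine node if the adversary has fewer attacks than byzantine nodes, and none otherwise. One topology achieves this for all fixed threats.

We have not determined the exact optimum for each finite $n$, where divisibility matters, nor have we classified all nearly optimal networks. The least total loss that can be guaranteed in every decentralized equilibrium is also not determined here.

## Appendix A. Heavy nearly connected sets in 2-connected graphs

We prove Theorem 5, writing $V$ for the node set of $L$. Suppose that the theorem fails. Subtracting a suitable constant from $w$ gives weights $g$ with $g(V)>0$ and $g(A)<0$ for every nearly connected $m$-set $A$. Call a set *small* if it has fewer than $m$ nodes. Then:

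> **(∗)** If nodes are added one at a time to a small set, and each set obtained is nearly connected and has nonnegative weight, then the final set is small.

We will deduce that $V$ is small, which is absurd. To do so, we merge nodes into sets of positive weight (assets) and of nonpositive weight (debts), while preserving 2-connectivity.

### A.1. Assets and debts

A *sweep* of a set $P$ from a disjoint set $X$ is an ordering of $P$ in which every node has a neighbor in $X$ or among its predecessors. Its *balances* are the weights of its initial segments, including $\varnothing$ and $P$. A measure $\lambda$ *charges* $X$ if $\lambda(X)>0$. Its total mass is denoted by $|\lambda|$.

An *atom* is a small set $Q$ with $g(Q)>0$. It is *open to* a disjoint set $T$ if there is a measure $\lambda$ on $T$, with $|\lambda|=g(Q)$, such that from every $X\subseteq T$ charged by $\lambda$ there is a sweep of $Q$ with balances at least $\lambda(X)-g(Q)$. In particular, $Q$ then has a neighbor in $T$ and can be swept from $T$ with nonnegative balances.

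An *asset* is a nonempty set with a fixed partition into atoms. It is open to $T$ if all its atoms are. In that case, let $\lambda$ be the sum of their measures. Sweeping the atoms one after another gives:

> **(A)** The atoms of an asset $Q$ whose measures charge $X$ can be swept from $X$ with balances at least $\lambda(X)-g(Q)$ and final balance at least $\lambda(X)$.

A *debt* is a set $U$ with a subset $U^\circ$ of *entrances*, constructed by the rules below. We write $\tau(U)=-g(U)$.

- A single node of nonpositive weight is a debt and is its own entrance.
- Let $U_1,\dots,U_r$, with $r\ge2$, be debts. A disjoint union $U=Q\cup U_1\cup\dots\cup U_r$ is a debt, with $U^\circ=\bigcup U_i^\circ$, in either of two cases:
  - $Q$ is an asset open to each $U_i^\circ$, and $g(Q)\le\tau(U_i)$ for all $i$;
  - $Q=\varnothing$, $r=2$, and an edge joins $U_1^\circ$ to $U_2^\circ$.

By induction, debts are connected and $\tau(U)\ge\tau(U_i)\ge0$. Moreover:

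> **(B)** From any disjoint set with a neighbor in $U^\circ$, a debt $U$ can be swept with balances at least $-\tau(U)$.

Indeed, sweep an adjacent $U_i$, then $Q$ from $U_i^\circ$, and then the other $U_j$.

### A.2. Paying off a debt

We show that a debt, together with adjacent assets worth more than twice as much, is small. The induction requires a notion more flexible than an atom.

A *piece* is a small set $P$ with a nonzero measure $\kappa$ on $V\setminus P$ that has the following property. Put $N=2g(P)-|\kappa|$. For every $X\subseteq V\setminus P$ charged by $\kappa$, there are a number $d\ge0$ and a sweep of $P$ from $X$ such that:

- **(P1)** all balances are at least $-d$, and $d+\kappa(X)\le N$;
- **(P2)** some balance, the *peak*, is at least $d+\kappa(X)$, and all later balances are at least $\kappa(X)$.

We say that the piece charges $X$ if $\kappa$ does. Taking $X=V\setminus P$ shows that $N\ge|\kappa|$ and $g(P)\ge|\kappa|$. An open atom $Q$ with its measure $\lambda$ is a piece: take $d=g(Q)-\lambda(X)$ and put the peak at the end.

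Disjoint pieces that all avoid and charge $X$ can be swept *jointly* from $X$: sweep each up to its peak, and then finish each. Conditions (P1) and (P2) then hold with $d$, $\kappa(X)$, and $N$ replaced by their sums.

**Lemma 9.** *Let $W$, $T$, and pieces $(P_i,\kappa_i)$ be pairwise disjoint, and suppose that $Z=W\cup\bigcup P_i$ is small. Let $Y\subseteq W$ be charged by every $\kappa_i$, and let $\pi$ be a probability measure on $T$. Suppose that*
$$
\tau=-g(W)\ge0,\qquad E=\sum_i\kappa_i(Y)-2\tau>0.
$$
*Suppose also that $W$ can be swept with balances at least $-\tau-E(1-\pi(X))$ from every set $X$, disjoint from $W$, that has a neighbor in $Y$ or is charged by $\pi$. Then $Z$ is a piece with the measure $\kappa=E\pi+\sum_i\kappa_i|_T$.*

*Proof.* Put $K=\sum_i\kappa_i(Y)=E+2\tau$. The quantity $N$ for $Z$ equals $\sum_i\bigl(2g(P_i)-\kappa_i(Y\cup T)\bigr)$, so it is at least the sum of the quantities $N$ for the pieces. It suffices to consider sets $X\subseteq T$ charged by $\kappa$. Put $x=\sum_i\kappa_i(X)$.

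*Case I: $\pi(X)>0$.* Sweep $W$ from $X$. Then sweep all pieces jointly from $X\cup Y$, with parameter $d_0$. All balances are at least $-d$, where $d=\tau+E(1-\pi(X))+d_0$. Moreover,
$$
d+\kappa(X)=d_0+x+K-\tau.
$$
This is at most $N$, and at most the balance at the joint peak. Later balances are at least $x+K-\tau\ge\kappa(X)$.

*Case II: $\pi(X)=0$.* Now $\kappa(X)=x>0$. We sweep in three phases:

1. the pieces that charge $X$, jointly from $X$;
2. the set $W$, from those pieces, which have a neighbor in $Y$;
3. the remaining pieces, jointly from $Y$.

For the first group of pieces, let $d_1$ be the parameter of the sweep, $K_1$ the total mass on $Y$, $N_1$ the sum of the quantities $N$, and $g_1$ the total weight. Define $d_2,K_2,N_2$ likewise for the second group, with value zero if it is empty. Then
$$
d_1+x\le N_1\le2g_1-x-K_1,\qquad g_1\ge x+K_1,\qquad d_2+K_2\le N_2.
$$
After the first phase, all balances are at least $\beta=g_1-\tau-E-d_2$. If $\beta\ge x$, take $d=d_1$ and the peak of the first phase.

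Otherwise take $d=\max(d_1,-\beta)$. Condition (P1) holds because $d_1+x\le N_1$ and
$$
x-\beta\le K_2+d_2-\tau\le N_2.
$$
The balance $M$ at the peak of the third phase is at least $g_1-\tau+d_2+K_2$. Hence
$$
M+\beta\ge2g_1-K_1\ge d_1+2x.
$$
Since $\beta<x$ and $d_1\ge0$, this gives $M\ge d+x$. Later balances are at least $g_1-\tau+K_2\ge x+K-\tau\ge x$. This proves (P2). ∎

**Lemma 10.** *Let a debt $U$ and pieces $(P_i,\kappa_i)$ be pairwise disjoint. If every piece charges $U^\circ$ and $\sum_i\kappa_i(U^\circ)>2\tau(U)$, then $U\cup\bigcup P_i$ is small.*

*Proof.* We use induction on the construction of $U$.

Let $U=\{z\}$. Choose sweeps of the pieces from $\{z\}$, and let $P_1$ have the largest parameter $d$. Start with $P_1$ swept up to its peak, which is a small set of weight at least $d$. Sweep the other pieces completely, finish $P_1$, and add $z$. The weight stays nonnegative, and each set is connected once $z$ is added. So (∗) applies.

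Now let $U=Q\cup U_1\cup\dots\cup U_r$. Put
$$
q=g(Q),\quad \tau_j=\tau(U_j),\quad e_j=\sum_i\kappa_i(U_j^\circ)-2\tau_j,\quad E_j=2q+e_1+\dots+e_j,
$$
with the debts numbered so that $e_1\ge\dots\ge e_r$. By assumption $E_r>0$, so averaging gives $E_j>2q(1-j/r)$. Thus every $E_j$ is positive, and $E_1>q$.

Let $W_j=Q\cup U_1\cup\dots\cup U_j$ and $Y_j=U_1^\circ\cup\dots\cup U_j^\circ$. Let $Z_j$ be the union of $W_j$ and the pieces that charge $Y_j$. We show successively that each $Z_j$ is small. For $j=r$ this is the lemma.

The atoms of $Q$ and the pieces charging $U_1^\circ$ put mass $q+e_1+2\tau_1>2\tau_1$ on $U_1^\circ$. So $Z_1$ is small, by the induction hypothesis for $U_1$.

Suppose that $Z_j$ is small and $j<r$. We apply Lemma 9 with $W=W_j$, $Y=Y_j$, and $T=U_{j+1}^\circ$. Here $\tau=\tau_1+\dots+\tau_j-q\ge0$ and $E=E_j$.

If $Q=\varnothing$, let $\pi$ be the unit mass at the end of the connecting edge in $T$. The sweeps required by Lemma 9 are given by (B).

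Otherwise let $\pi=\lambda/q$, where $\lambda$ is the measure of $Q$ on $T$. Given $X$, first sweep the atoms charging $X$, then one adjacent debt $U_i$ with $i\le j$, then the remaining atoms, and then the remaining debts of $W_j$. By (A), (B), and $q\le\tau_i$, the balances are at least $\min\{\lambda(X)-\tau_i,\,-\tau\}$. If $j\ge2$, this equals $-\tau$, because $\tau_i\le\tau$. If $j=1$, it equals $-\tau-q(1-\pi(X))$, which suffices because $q<E_1$.

Thus $Z_j$ is a piece. Together with the unused pieces charging $T$, it puts mass $E_{j+1}+2\tau_{j+1}>2\tau_{j+1}$ on $T$. By the induction hypothesis for $U_{j+1}$, the set $Z_{j+1}$ is small. ∎

### A.3. Reducing the graph

We use three standard facts about a 2-connected graph $H$ with at least four vertices.

- **(C1)** Any edge can be either deleted or contracted while preserving 2-connectivity [Tut66].
- **(C2)** If $H[S]$ and $H-S$ are connected and $H-S$ has at least two vertices, then contracting $S$ preserves 2-connectivity.
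- **(C3)** If $H-x$ is not 2-connected, then there is a set $R$ of at least two neighbors of $x$ such that $H-x-R$ is connected, and $H$ stays 2-connected when all edges from $x$ to vertices outside $R$ are deleted.

For (C3), choose in each end-block of $H-x$ one neighbor of $x$ that is not a cut vertex of $H-x$. Writing $N[x]$ for the closed neighborhood of $x$, we obtain a consequence of (C3):

- **(C4)** Suppose that $x$ has degree two or that $H$ is minimally 2-connected. If $H-N[x]$ is disconnected, then $H-x$ is 2-connected and $x$ has degree two.

*Proof of Theorem 5.* A *frame* is a 2-connected bipartite graph $H$ whose vertices are disjoint subsets of $V$, with assets on one side and debts on the other, such that:

- each asset is open to $U^\circ$ for every debt $U$ adjacent to it in $H$;
- the set $J$ of uncovered nodes can be swept from the covered nodes with balances at least $g(J)$.

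The second condition implies $g(J)\le0$, so the covered nodes have positive total weight.

We first show that a frame exists. Start with $L$, and call two nodes alike if both weights are positive or both are nonpositive. Using (C1), repeatedly delete or contract an edge between alike vertices. If we reach a triangle, then the positive nodes of $L$ form a connected set. Listing them first and applying (∗) shows that $V$ is small, which is impossible. So we reach a bipartite graph. A connected set of positive nodes is small by (∗), and it is open to any adjacent set, with all mass placed on one neighbor. A connected set of nonpositive nodes is a debt in which every node is an entrance. Hence this graph is a frame.

Choose a frame $H$ with the fewest vertices plus edges. It is minimally 2-connected. Let $U$ be a debt of $H$ with the least $\tau(U)$.

*Step 1: some asset is not adjacent to $U$.* There are at least two debts, so the total weight of the assets exceeds $2\tau(U)$. If all assets were adjacent to $U$, their union with $U$ would be connected, and small by Lemma 10. We could then sweep the other debts, followed by $J$, with the weight never falling below $g(V)$. By (∗), $V$ would be small. This proves the claim, and it shows that $H$ has at least three assets.

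*Step 2: $H-U$ is not 2-connected.* Otherwise, by (B), moving $U$ into $J$ would give a smaller frame.

*Step 3: no two assets of degree two have the same neighbors.* If $Q$ and $Q'$ were such assets, then $H-N[Q']$ would contain the isolated vertex $Q$ and a third asset. By (C4), $H-Q'$ would be 2-connected. Replacing $Q$ by the asset $Q\cup Q'$ would then give a smaller frame.

*Step 4: removing the poor neighbors.* Call a neighbor $Q$ of $U$ *poor* if $g(Q)\le\tau(U)$. By the choice of $U$, the union of a poor asset $Q$ and its neighbors is a debt. If $H-N[Q]$ were connected, contracting $N[Q]$ would give a smaller frame by (C2). So $H-N[Q]$ is disconnected, and $Q$ has degree two by (C4).

By Step 3, different poor assets have different second neighbors. Consequently, $H-N[Q]$ stays disconnected when other poor assets are deleted. By (C4), we may delete the poor assets one at a time and obtain a 2-connected graph $H'$.

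*Step 5: $H'-U$ is not 2-connected.* If there are no poor assets, this is Step 2. Otherwise, $U$ has at least two edges to assets of $H'-U$, and also a path through a poor asset to a debt of $H'-U$. If $H'-U$ were 2-connected, one of those edges could be deleted from $H$, contrary to minimality.

*Step 6: forming a new atom.* Apply (C3) to $H'$ and $U$. We obtain a set $R$ of at least two assets, each of weight greater than $\tau(U)$. Let $Z$ be the union of $U$, the assets in $R$, and the poor assets. By Lemma 10, $Z$ is small. Also $g(Z)>g(Q)$ for each $Q\in R$, so $Z$ is an atom.

Let $U_1\ne U$ be a neighbor of some $Q\in R$, and let $\lambda$ be the measure of $Q$ on $U_1^\circ$. From a set $X\subseteq U_1^\circ$ charged by $\lambda$, sweep the atoms of $Q$ that charge $X$, then $U$, and then all other atoms in $Z$ from $U^\circ$. By (A) and (B), the balances are at least $\lambda(X)-g(Q)$. With $\theta=g(Z)/g(Q)>1$, we have
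$$
\lambda(X)-g(Q)\ge\theta\bigl(\lambda(X)-g(Q)\bigr)=\theta\lambda(X)-g(Z).
$$
So $Z$ is open to $U_1^\circ$, with the measure $\theta\lambda$.

In $H'$, delete the edges from $U$ to vertices outside $R$, and contract $\{U\}\cup R$ to the single vertex $Z$. The asset from Step 1 and its neighbors are not contracted, so the result is 2-connected by (C2) and (C3). It is a frame smaller than $H$, a contradiction. ∎

### A.4. A consequence for metric graphs

The following statement is the conjectured direction of [Jav, Conjecture 6.3]. The converse is proved there.

**Corollary 11.** *Let $\Gamma$ be a finite connected bridgeless multigraph with $e$ edges of unit length, and let $0<r<e$. Every Riemann integrable function with integral zero on $\Gamma$ has integral zero on some closed connected subset of length $r$.*

*Proof.* Otherwise, by [Jav, Lemma 4.2], there are $\varepsilon>0$ and such a function $\psi$ whose integral is at least $\varepsilon$ on every closed connected set of length $r$. Cut each edge into $t$ equal cells, with $t$ large, and join two cells if they touch. Since $\Gamma$ is bridgeless, the resulting graph is 2-connected.

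Weight each cell by the integral of $-\psi$ over it. Theorem 5 gives a nearly connected set of $\lfloor rt\rfloor-1$ cells on which $\psi$ has nonpositive integral. Their union extends to a closed connected set of length $r$. The integral over that set is at most $2\|\psi\|_\infty/t$, which is less than $\varepsilon$ for large $t$. ∎
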